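# Local Convex Hull estimation of non-smooth supports: a sharp threshold for the preservation of the topology

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local convex hull of a sample is the union of the convex hulls of the observations contained in balls of radius $r$ centered at the observations. It is known to recover the topology of a support on whose boundary balls roll freely. We determine how irregular the boundary may be. Suppose that it is locally a $\gamma$-Hölder graph in $\mathbb R^d$, with $1/2<\gamma\le1$, and that the density is bounded below. Then the estimator is eventually almost surely ambient isotopic to the support for small radii $r_n\ge\Lambda(\ln n/n)^{(2\gamma-1)/(d-1+\gamma)}$, with $\Lambda$ a large constant. When $d\ge3$ and $\gamma<1$ this order cannot be improved, and for $\gamma=1/2$ no sequence $r_n\to0$ works on the whole class. In the plane any boundary that is locally a continuous graph is recovered, provided that the radius is small and decreases slowly enough. Finally, a flattened version of the estimator recovers $\mathcal C^1$ submanifolds with Lipschitz boundary, in any known dimension and any codimension.

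**Key Words:** Convex hull, support estimation, Hölder domain, ambient isotopy, geometric inference.

**AMS Classification:** 62G05, 62G20, 60D05

## 1 Introduction

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an i.i.d. sample from a distribution with compact support $S\subset\mathbb R^d$. An estimator of $S$ should be close to $S$, have a boundary close to $\partial S$, and have the topology of $S$. We study the last requirement for the local convex hull

$$\hat H_r=\bigcup_{c\in\mathcal X_n}K_c,\qquad K_c=\mathcal H(\mathcal B(c,r)\cap\mathcal X_n),$$

where $\mathcal H$ denotes the convex hull and $\mathcal B(c,r)$ the closed ball.

This estimator comes from ecology [GW04]. Aaron [Aar14] (see also [AB16]) showed that it meets all three requirements, for a suitable radius, when balls roll freely inside and outside $S$. That paper expects the smoothness condition to be unnecessarily strong, since its simulations recover a star with four cusps and an asterisk with re-entrant corners. It also asks what happens for supports of lower dimension.

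Most other topological guarantees concern the Devroye-Wise estimator $\hat S_r=\bigcup_i\mathcal B(X_i,r)$ of [DW80]. It has the homotopy type of a well-sampled smooth manifold [NSW08], also with boundary [WW20]. The $\mu$-reach theory [CCSL09a], [CCSL09b] compares it with the parallel sets of $S$. This covers corners, but the $\mu$-reach vanishes at a re-entrant cusp.

In lower dimension, isotopic estimators are known for closed smooth manifolds [AL18] and for smooth surfaces with boundary in $\mathbb R^3$ [DLRW09]. The minimax estimators of [Div21] and [AAL23], the second of which allows a smooth boundary, come without a topological guarantee.

We prove the following results.

1. If the boundary is $\gamma$-Hölder with $\gamma>1/2$, then $\hat H_r$ is ambient isotopic to $S$ as soon as $r$ is small and the sample is within a small multiple of $r^{1/(2\gamma-1)}$ of $S$. For a density bounded below, a radius of order $(\ln n/n)^{(2\gamma-1)/(d-1+\gamma)}$ is enough (Theorem 2).
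2. In the plane, for every support with continuous boundary and every small fixed radius, $\hat H_r$ is eventually ambient isotopic to $S$ (Theorem 3). This covers the star and the asterisk of [Aar14]. The same statement is false for $\hat S_r$ (Proposition 1).
3. For $d\ge3$ and $1/2\le\gamma<1$, every sequence $r_n\to0$ below a small multiple of the order in point 1 fails on some $\gamma$-Hölder support (Theorem 4). So $1/2$ is the critical exponent, and the expectation of [Aar14] is false in general.
4. For a $k$-dimensional $\mathcal C^1$ submanifold with Lipschitz boundary, the image of $\hat H_r$ under an explicit flattening map is ambient isotopic to $S$ when $r$ is small and exceeds a constant times $d_H(\mathcal X_n,S)$ (Theorem 5).

The exponent $1/2$ has a geometric origin. An observation on the equator of a ball cannot move vertically by $s$ and stay in the ball unless it also moves inward by about $s^2/r$. A Hölder support only guarantees a lateral freedom of order $s^{1/\gamma}$.

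Section 2 gives a general criterion for isotopy. Section 3 applies it to $\hat H_r$. Section 4 contains the counterexamples, and shows that smoothing $\hat H_r$ removes the obstruction. Section 5 deals with supports of lower dimension.

**Additional notations.** We write $A^\varepsilon=\bigcup_{a\in A}\mathcal B(a,\varepsilon)$ and $A^{-\varepsilon}=\{a:\mathcal B(a,\varepsilon)\subset A\}$. The Hausdorff distance is $d_H$, and "e.a.s." stands for "eventually almost surely". For a linear subspace $T$, $\mathcal B_T(w,\theta)=T\cap\mathcal B(w,\theta)$. In deterministic statements $\mathcal X$ is any finite set, not necessarily contained in $S$, and $\hat H_r$ is built on $\mathcal X$.

Two sets $A,B$ are *isotopic within distance $\ell$* if there is a continuous family $(h_u)_{u\in[0,1]}$ of homeomorphisms of $\mathbb R^d$ with $h_0=\mathrm{id}$, $h_1(A)=B$ and $\|h_1(x)-x\|\le\ell$ on $A$. For manifolds with boundary this implies $d_H(A,B)\le\ell$ and $d_H(\partial A,\partial B)\le\ell$, so it expresses the three requirements at once.

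## 2 A general criterion for isotopy

### 2.1 Shape conditions

**Definition 1.** Let $R>0$, and let $\omega$ be nondecreasing with $\omega(0^+)=0$. A compact set $S\subset\mathbb R^d$ is an *$(\omega,R)$-domain* if for each $x\in\partial S$ there are a unit vector $w_x$ and a function $h_x:w_x^\perp\to\mathbb R$ with modulus of continuity $\omega$ such that

$$S\cap\mathcal B(x,R)=\{x+u+tw_x:\ u\perp w_x,\ t\ge h_x(u)\}\cap\mathcal B(x,R).$$

We then say that $S$ has a *continuous boundary*. The boundary is *$\gamma$-Hölder* if $\omega(t)=Lt^\gamma$, and *Lipschitz* if moreover $\gamma=1$.

Fix a maximal $R/100$-separated family $(x_j)$ in $\partial S$, and put $w_j=w_{x_j}$. A ball of radius $R/10$ contains at most $N=N(d)$ of the $x_j$.

**Definition 2.** A compact set $E$ has the *segment property of $S$* if, for all $j$ and all $y\in E\cap\mathcal B(x_j,R/2)$, we have $y+\tau w_j\in\operatorname{int}E$ for all small enough $\tau>0$.

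The set $S$ itself has this property.

### 2.2 The criterion

**Theorem 1.** *Let $S$ be an $(\omega,R)$-domain, and let $m>0$ satisfy $\ell:=N(2m+\omega(2m))\le R/200$. If $E$ has the segment property of $S$ and $S^{-m}\subset E\subset S^m$, then $S$ and $E$ are isotopic within distance $\ell$.*

We glue the directions $w_j$ into a vector field, as is done for rough domains in [BZ17]. We then use the following classical type of lemma, proved in the appendix.

**Lemma 1.** *Let $M\subset\mathbb R^d$ be a smooth submanifold without boundary, not necessarily closed. Let $\psi_t$ be the flow of a smooth, compactly supported tangent field of norm at most 1. Let $A,B\subset M$ be compact sets, each mapped into its own interior (relative to $M$) by $\psi_t$ for all $t>0$. If $\psi_\ell(A)\subset B$ and $\psi_\ell(B)\subset A$ for some $\ell>0$, then $A$ and $B$ are isotopic within distance $\ell$.*

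*Proof of Theorem 1.* Let $F$ be $S$ or $E$, and let $y\in F\cap\mathcal B(x_j,R/4)$. Since $F$ is closed, the segment property gives $y+tw_j\in F$ for all $t\in[0,R/8]$. Translating a small ball around $y+\tau w_j$ shows that $y+tw_j\in\operatorname{int}F$ when $t>0$.

Choose smooth functions $\chi_j\ge0$ supported in $\mathcal B(x_j,R/20)$, with $\sum\chi_j\le1$ and equality on $(\partial S)^{R/100}$. Let $\psi$ be the flow of $\sum\chi_jw_j$. For $t\le R/100$,

$$\psi_t(z)=z+\sum_jt_jw_j,\qquad t_j=\int_0^t\chi_j(\psi_u(z))\,du.$$

Only indices with $\|x_j-z\|\le R/10$ contribute. Performing the translations one after the other, we get $\psi_t(F)\subset F$, and $\psi_t(z)\in\operatorname{int}F$ if $z\in F$ and some $t_j>0$. As $\partial F\subset(\partial S)^m$, it follows that $\psi_t(F)\subset\operatorname{int}F$ for all $t>0$.

Next we show that $\psi_\ell(S^m)\subset S^{-m}$. Let $z\in S^m$. If $d(z,\partial S)>R/200$, then $\mathcal B(z,m)\subset S$, and the translations keep this ball in $S$. Otherwise $\sum t_j=\ell$, so some $t_j$ is at least $2m+\omega(2m)$. Take $a\in S$ with $\|a-z\|\le m$. By Definition 1,

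$$\mathcal B(z+t_jw_j,m)\subset\mathcal B(a+t_jw_j,2m)\subset S,$$

and the remaining translations keep this ball in $S$.

Hence $\psi_\ell(E)\subset S$ and $\psi_\ell(S)\subset E$, and Lemma 1 applies with $M=\mathbb R^d$. □

The inclusions required by Theorem 1 come from a variant of Lemma 1 of [Aar14].

**Lemma 2.** *If $\mathcal X\subset S^r$ and every ball of radius $r/8$ contained in $S$ meets $\mathcal X$, then $S^{-2r}\subset\hat H_r\subset S^{2r}$.*

*Proof.* The second inclusion is clear. Let $x\in S^{-2r}$. For each unit vector $\nu$, the ball $\mathcal B(x+r\nu/4,r/8)$ meets $\mathcal X$. So no hyperplane separates $x$ from $\mathcal X\cap\mathcal B(x,r/2)$, and $x\in K_c$ for any $c\in\mathcal X\cap\mathcal B(x,r/8)$. □

## 3 Preservation of the topology

### 3.1 Hölder boundaries

**Theorem 2.** *Let $S\subset\mathbb R^d$ have a $\gamma$-Hölder boundary with constants $L,R$, where $1/2<\gamma\le1$. There are positive constants $r_0,c,C$, depending only on $d,\gamma,L,R$, with the following properties.*

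*i) If $r\le r_0$ and $d_H(\mathcal X,S)\le c\,r^{1/(2\gamma-1)}$, then $S$ and $\hat H_r$ are isotopic within distance $Cr^\gamma$.*

*ii) Suppose that the sample has a density $f$ supported by $S$, with $f(x)\ge C_1d(x,\partial S)^\alpha$ on $S$ for some $C_1>0$ and $\alpha\ge0$. There is a constant $\Lambda$ such that, if*

$$\Lambda\left(\frac{\ln n}{n}\right)^{\frac{2\gamma-1}{d-1+\gamma+\alpha}}\le r_n\le r_0\quad\text{for large }n,$$

*then $S$ and $\hat H_{r_n}$ are e.a.s. isotopic within distance $Cr_n^\gamma$.*

The case $\gamma=1$ contains the homeomorphism theorem of [Aar14]. For $\gamma=1$ and $\alpha=0$, the smallest allowed radius gives the distance $O((\ln n/n)^{1/d})$, which is the minimax Hausdorff rate for Lipschitz boundaries when $d\ge2$ [KT93].

### 3.2 Pushing a point of the hull

The next lemma is the main tool. It turns an approximate cone condition on the sample, at a single scale, into an exact cone condition on $\hat H_r$. A change of center already appears in the proof of Theorem 5 of [Aar14]. Here we take the lowest possible center, which makes smoothness unnecessary. The subspace $T$ will differ from $\mathbb R^d$ only in Section 5.

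**Lemma 3.** *Let $P$ be the orthogonal projector on a subspace $T$, let $P^\perp=I-P$, and let $w\in T$ be a unit vector. Let $0<\theta\le1/2$, $s=\theta r/200$ and $y\in\hat H_r$. Assume that:*

*a) for all $p\in\mathcal X\cap\mathcal B(y,2r)$ and $v\in\mathcal B_T(w,\theta)$, there are $t\in[s,2s]$ and $p'\in\mathcal X$ with $\|p'-p-tv\|\le\theta s/100$;*

*b) $\|P^\perp(p-q)\|\le r/4$ for all $p,q\in\mathcal X\cap\mathcal B(y,2r)$.*

*Then there is a compact convex set $V\subset\mathcal B(0,2)$ such that $PV\supset\mathcal B_T(w,\theta/4)$ and $y+\tau V\subset\hat H_r$ for all small enough $\tau\ge0$.*

*Proof.* Put $e=\theta s/100$. Write $y=\sum_{p\in\sigma}\lambda_pp$ as a convex combination with positive weights, where $\sigma\subset\mathcal X$ lies in a ball of radius $r$ centered in $\mathcal X$. Among all $c\in\mathcal X$ with $\sigma\subset\mathcal B(c,r)$, choose one that maximizes $\langle c,w\rangle$. Both $c$ and $\sigma$ lie in $\mathcal B(y,2r)$.

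Fix a unit vector $\nu\in T$, and let $v=w+\theta\nu/2$, so that $\|v\|\le5/4$. By a), there are $t\in[s,2s]$ and $c'\in\mathcal X$ with $\|c'-c-tv\|\le e$. Since $\langle c'-c,w\rangle>0$, the choice of $c$ gives a point $p\in\sigma$ with $\|p-c'\|>r$. Let $u=(p-c)/r$. Then

$$\|u\|\le1,\qquad\|ru-tv\|>r-e.$$

This has two consequences. First $\|u\|\ge0.99$, so $\|Pu\|^2\ge7/8$ by b). Second, after squaring,

$$\langle u,v\rangle<\frac{t\|v\|^2}{2r}+\frac et\le\frac{\theta}{128}+\frac{\theta}{100}\le\frac\theta{50}.$$

We now tilt $v$ toward the center by setting $v'=v-\frac\theta8Pu$. Then $v'\in\mathcal B_T(w,\theta)$, $\|v'\|\le3/2$, and

$$\langle u,v'\rangle\le\frac\theta{50}-\frac{7\theta}{64}\le-\frac\theta{12}.$$

By a), there are $t'\in[s,2s]$ and $p'\in\mathcal X$ with $\|p'-p-t'v'\|\le e$. We have

$$\Big\|u+\frac{t'}rv'\Big\|^2\le1-\frac{t'}r\Big(\frac\theta6-\frac94\cdot\frac{2s}r\Big)\le1-\frac{\theta s}{7r}.$$

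Hence $\|p'-c\|\le r-\theta s/14+e\le r$, so $p'\in K_c$.

Let $\xi_\nu=(p'-p)/t'$. Moving the weight $\tau/t'$ from $p$ to $p'$ shows that $y+\tau\xi_\nu\in K_c$ for $0\le\tau\le s\min_\sigma\lambda_p$. Moreover $\|\xi_\nu\|\le2$, and

$$\langle\xi_\nu,\nu\rangle\ge\langle w,\nu\rangle+\frac\theta2-\frac\theta8-\frac\theta{100}\ge\langle w,\nu\rangle+\frac\theta4.$$

Let $V$ be the closed convex hull of all the $\xi_\nu$. The center $c$ does not depend on $\nu$, so $y+\tau V\subset K_c$. The last inequality says that the support function of $PV$ dominates that of $\mathcal B_T(w,\theta/4)$. □

### 3.3 Proof of Theorem 2

Take $r_0\le\min(1,R/20)$, and set

$$\theta=c_0\,r^{\frac{1-\gamma}{2\gamma-1}},\qquad s=\frac{\theta r}{200}.$$

Then $s$ is of order $r^{\gamma/(2\gamma-1)}$ and $\theta s$ is of order $r^{1/(2\gamma-1)}$. Since $2\gamma-1>0$, we can choose $c_0\le1/4$ so small that $s^{1-\gamma}\ge2L(2\theta)^\gamma$. Thus $t/2\ge L(2\theta t)^\gamma$ for $t\ge s$, and Definition 1 gives

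$$a+tv\in S\quad\text{for }a\in S\cap\mathcal B(x_j,0.8R),\ t\in[s,2s],\ \|v-w_j\|\le2\theta.\tag{1}$$

It suffices to check the hypotheses of Lemma 2, and condition a) of Lemma 3 with $T=\mathbb R^d$ and $w=w_j$ for $y\in\mathcal B(x_j,R/2)$. Indeed, Lemma 3 then gives $y+\tau\mathcal B(w_j,\theta/4)\subset\hat H_r$ for small $\tau$, which implies the segment property. Theorem 1 applies with $m=2r$ if $r_0$ is small.

*i)* Choose $c$ so that $d_H(\mathcal X,S)\le\theta s/200$. Given $p\in\mathcal X$, take the nearest point $a\in S$, and then the observation nearest to $a+sv$, which lies in $S$ by (1). This proves a). The hypotheses of Lemma 2 are clear.

*ii)* Now $\mathcal X_n\subset S$. Consider the tubes

$$Z(a,v)=\{a+tv+\xi:\ t\in[s,2s],\ \|\xi\|\le\theta s/200\},$$

where $a$ runs through a $\theta s/400$-net of $S\cap\mathcal B(x_j,0.7R)$ and $v$ through a $\theta/800$-net of $\mathcal B(w_j,\theta)$. Condition a) holds if each tube contains an observation.

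By (1), each tube lies in $S$, at distance at least $\theta s/2$ from $\partial S$. Its probability is therefore at least a constant times $s(\theta s)^{d-1+\alpha}$, which is of order $r^{\beta}$ with

$$\beta=\frac{d-1+\gamma+\alpha}{2\gamma-1}\ge d+\alpha.$$

Likewise, every ball of radius $r/8$ in $S$ contains a ball of radius $r/32$ from a fixed finite family, with probability at least a constant times $r^{d+\alpha}$.

The total number of tubes and balls is polynomial in $1/r$. So one of them is empty with probability at most $C'r^{-C'}\exp(-c'nr^\beta)$. This is summable along $r_n$ when $\Lambda$ is large, and the Borel-Cantelli lemma concludes. □

### 3.4 Planar supports

In the plane no modulus of continuity has to be prescribed.

**Theorem 3.** *Let $S\subset\mathbb R^2$ have a continuous boundary. There is $r_0>0$ such that, for every $\rho\in(0,r_0]$, there is $\varepsilon>0$ with the following property. If $d_H(\mathcal X,S)\le\varepsilon$ and $r\in[\rho,r_0]$, then $S$ and $\hat H_r$ are isotopic within distance $N(4r+\omega(4r))$.*

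*In particular, for any distribution with support $S$, there is a sequence $\rho_n\to0$ such that, e.a.s., this conclusion holds for all $r\in[\rho_n,r_0]$.*

*Proof.* Choose $r_0\le R/20$ such that Theorem 1 applies with $m=2r_0$. By Lemma 2, only the segment property has to be proved.

Suppose that it fails, for a fixed direction $w=w_j$, along sets $\mathcal X^i$ with $d_H(\mathcal X^i,S)\to0$, radii $r_i\to r\in[\rho,r_0]$, and points $y_i\in K_{c_i}\cap\mathcal B(x_j,R/2)$. The ray from $y_i$ in the direction $w$ then misses $\operatorname{int}K_{c_i}$. So $K_{c_i}$ has a supporting line at $y_i$ whose outer unit normal $\nu_i$ satisfies $\langle\nu_i,w\rangle\ge0$. The point $y_i$ is a combination with positive weights of two observations $p_i,q_i\in\mathcal B(c_i,r_i)$ on this line, possibly equal.

Along a subsequence, $c_i,p_i,q_i,\nu_i$ converge to $c,p,q,\nu$, with $c,p,q\in S$ and $\nu\perp p-q$. Two facts hold.

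(A) *No $x\in\operatorname{int}S$ satisfies both $\|x-c\|<r$ and $\langle x-p,\nu\rangle>0$.* Otherwise, for large $i$, an observation near $x$ would lie in $K_{c_i}$ beyond the supporting line.

(B) *No $c'\in S$ satisfies both $\|p-c'\|<r$ and $\|q-c'\|<r$.* Otherwise, for a small $t>0$, a neighborhood of $p+tw$ lies in $S$ and in the open ball of center $c'$ and radius $r$. Take observations $c_i'\to c'$. For large $i$, $K_{c_i'}$ contains $p_i$ and $q_i$, and has $p_i+tw$ in its interior. Then $y_i+\tau w\in\operatorname{int}K_{c_i'}$ for all small $\tau>0$, contrary to the choice of $y_i$.

For $0<t\le2r$, the points $p+tw$, $q+tw$ and $c+tw$ are interior to $S$. If one of the first two were in the open ball of center $c$ and radius $r$, a small shift along $\nu$ would contradict (A). Hence $p$ and $q$ lie on the circle, with $\langle p-c,w\rangle\ge0$ and $\langle q-c,w\rangle\ge0$. If both inequalities were strict, $c'=c+tw$ with $t$ small would contradict (B).

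Up to symmetry we may therefore assume that

$$c=0,\quad w=(0,1),\quad p=(r,0),\quad q=r(\cos\varphi,\sin\varphi),\quad0\le\varphi\le\pi.$$

If $\varphi<\pi/2$, the point $c'=p+r\sin\varphi\,w\in S$ is at distance $r\sin\varphi<r$ from $p$ and $r(1-\cos\varphi)<r$ from $q$. This contradicts (B).

If $\varphi\ge\pi/2$, then $\nu=(\cos\frac\varphi2,\sin\frac\varphi2)$. The point $rw$ is interior to $S$ and lies on the closed arc cut off by the chord $[p,q]$ on the side of $\nu$. It is thus a limit of points of the open disc lying strictly beyond the chord. This contradicts (A).

For the last statement, $d_H(\mathcal X_n,S)\to0$ almost surely, so it is e.a.s. bounded by some deterministic sequence tending to 0. □

## 4 Optimality of the threshold

**Theorem 4.** *Let $d\ge3$ and $1/2\le\gamma<1$. There is $\lambda>0$ with the following property. Let $r_n\to0$ be any positive sequence such that*

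$$r_n\le\lambda\left(\frac{\ln n}n\right)^{\frac{2\gamma-1}{d-1+\gamma}}\quad\text{for large }n.$$

*Then there is a set $S\subset\mathbb R^d$ with $\gamma$-Hölder boundary, homeomorphic to a ball, such that for a uniform sample on $S$*

$$\limsup_{n\to\infty}\mathbb P(\hat H_{r_n}\text{ is not contractible})=1.$$

*The constants $L,R$ of $S$ depend only on $d$, and its volume lies in $[2^{d-1},2^d]$.*

When $\gamma=1/2$ the displayed condition holds for every sequence $r_n\to0$. When $\gamma>1/2$ it matches Theorem 2 ii) with $\alpha=0$, up to the constant.

### 4.1 A configuration that creates a cavity

We write points as $(\xi,z)$, with $\xi\in\mathbb R^{d-1}$ and $z$ a *depth*. Vectors of $\mathbb R^{d-1}$ given by two coordinates are completed by zeros. For small $r$ and $\theta$, set

$$s=1000\,\theta r,\qquad g(z)=\max(\theta z,z^{1/\gamma}),$$

and assume that

$$\theta^{2\gamma-1}\ge(4\cdot10^5\,r)^{1-\gamma}.\tag{2}$$

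This means that $g(z)=\theta z$ for $z\le400s$. We take $\theta\le\theta_0\le10^{-6}$, and $r$ so small that $g(z)\le z/100$ on $[0,2r]$. In particular $s\le r/1000$.

Let $a_1=(0,\sqrt3r/2)$, $a_2=(-r/2,0)$, $a_3=(r/2,0)$, and $u_{ij}=(a_j-a_i)/r$. A *tripod* consists of the three *spikes*

$$\{(\xi,z):\ 0\le z\le2r,\ \|\xi-a_i\|\le g(z)\},\qquad i=1,2,3.$$

Its *window* is the part where $z\le400s$. We assume that, in the region $\{|\xi_1|\le5r,\ z<2r\}$, the support coincides with the tripod.

A point $(a_i+\theta s\,o,\,ts)$ of spike $i$ has *offset* $o$ and *level* $t$. Let $b=1/(20\sqrt d)$, and mark the following points.

- **Pairs.** For $\{i,j\}=\{1,2\},\{1,3\},\{2,3\}$, at levels $1,2,3$ respectively: one point on spike $i$ with offset $bu_{ij}$, and one on spike $j$ with offset $bu_{ji}$.
- **Triples.** At each of the levels 5 and 7: one point on each of the spikes $1,2,3$, with offsets $(0,-b)$, $(-b/10,0)$, $(b/10,0)$ respectively.
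- **Anchors.** On spike $i$, at level $16+i$: the $2(d-1)$ points whose offsets are $\pm10$ times a coordinate vector.

The *cell* of a marked point is the set of points of its spike whose offset and level are both within $\zeta$ of the marked ones.

**Lemma 4.** *There are $\zeta,\theta_0>0$, depending only on $d$, with the following property. If $\mathcal X\subset S$ has exactly one point in each cell and no other point in the window, then $H_2(\hat H_r;\mathbb Z)\ne0$.*

*Proof.* We keep the names pairs, triples and anchors for the observations in the cells. We take $\zeta\le\min(b,1/100)$, and decrease $\zeta$ and $\theta_0$ when needed.

*Step 1: neighbors.* Two points are *neighbors* if their distance is at most $r$. Points of the window on the same spike are neighbors. Neighbors on different spikes, at depths $z\le z'$, satisfy

$$(z'-z)^2\le2r\,(g(z)+g(z')).\tag{3}$$

As $g(z)/z^2$ is nonincreasing, (3) shows that

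$$z'\ge200s\ \Longrightarrow\ z>z'/2.\tag{4}$$

For observations in the window, the right side of (3) is at most $0.08s^2$. So neighbors on different spikes have the same marked level. For two observations at the same marked level, on spikes $i\ne j$ and with marked offsets $o_i,o_j$,

$$\frac{\text{distance}^2-r^2}{r\theta s}=2\langle u_{ij},o_j-o_i\rangle+O(\zeta+\theta^2).$$

Hence the two points of a pair are neighbors. In a triple, the point on spike 1 is a neighbor of the other two, and these two are not neighbors. The window contains no other neighbors on different spikes.

*Step 2: a cycle in $\hat H_r$.* On spike $i$, consider the convex hull of the marked anchors and of one marked point of a pair. At each level in $[4,16]$ it contains the offsets of norm at most $10/(16\sqrt d)-b$, which exceeds $6b$. So, for small $\zeta$, the hull of the observations of spike $i$ in the window contains

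$$\Gamma_i=\{\text{offset of norm at most }6b,\ \text{level in }[4,16]\}.$$

Let $J_i$ be the segment joining the two observations of spike $i$ that belong to the triples. We claim that $\mathcal H(J_i\cup J_j)\subset\hat H_r$ for $i\ne j$.

Let $y=(1-\mu)p+\mu p'$ with $p\in J_i$ and $p'\in J_j$. By symmetry we may assume $\mu\le1/2$. Let $m,m'$ be the pair on spikes $i,j$. Then

$$y=(1-\mu)q+\mu m',\qquad q=p+\frac\mu{1-\mu}(p'-m')\in\Gamma_i.$$

As $K_m$ contains $\Gamma_i$ and $m'$, we get $y\in K_m$, which proves the claim.

The triangle spanned by a triple lies in $K_c$, where $c$ is its point on spike 1. So $\hat H_r$ contains the 2-cycle $Z$ obtained by triangulating the boundary of a prism whose vertices are the six points of the triples.

Let $\pi(\xi,z)=(\xi_1,\xi_2,z)$ and $y^*=(0,s/10,6s)$. The point $y^*$ lies inside the prism $\mathcal H(\{a_1,a_2,a_3\})\times[5s,7s]\subset\mathbb R^3$, at distance $s/10$ from its boundary. The vertices of $\pi Z$ are at distance less than $s/10$ from the vertices of this prism. Hence $\pi Z$ generates $H_2(\mathbb R^3\setminus\{y^*\})$. It remains to prove that $y^*\notin\pi\hat H_r$.

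*Step 3: the point $y^*$ is not covered.* Suppose that $y^*\in\pi K_c$. Then $\|\pi c-y^*\|\le r$, so $c$ lies on some spike $i$ of the tripod. In each case below we give a convex condition on $(\xi_1,\xi_2,z)$ that holds for all observations in $\mathcal B(c,r)$ and fails at $y^*$.

*First case: $c$ has depth at least $200s$.* By (4), the observations of $\mathcal B(c,r)$ outside spike $i$ have depth at least $100s$. All observations of $\mathcal B(c,r)$ therefore satisfy

$$\|(\xi_1,\xi_2)-a_i\|\le\frac{rz}{50s}.$$

At $y^*$ the left side is at least $r/2$, and the right side is $0.12r$.

In the two remaining cases $c$ has depth less than $200s$. Its neighbors lie in the tripod, and by (4) those on other spikes lie in the window. Step 1 thus describes them.

*Second case: the observations of $\mathcal B(c,r)$ lie on two spikes $i,j$.* For each of them, $(\xi_1,\xi_2)$ is within $z/100$ of the line through $a_i$ and $a_j$. For $y^*$ this distance is at least $s/10>6s/100$.

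*Third case: $c$ is the point on spike 1 of the triple of level $t\in\{5,7\}$.* The observations of $\mathcal B(c,r)$ are the two other points of the triple, and points of spike 1, for which $\xi_2\ge0.8r$. They all satisfy

$$\xi_2\ge\frac{|z-ts|}4-\frac s{50}.$$

At $y^*$ this would read $s/10\ge s/4-s/50$, which is false. □

### 4.2 Proof of Theorem 4

We take $S=\{(\xi,x_d):\ \xi\in[-1,1]^{d-1},\ -1\le x_d\le h(\xi)\}$, with $0\le h\le1$ continuous. This set is homeomorphic to a ball.

Suppose first that $nr_n^d<1$ infinitely often, and take $h=0$. Along these $n$, the expected number of observations with no other observation within $r_n$ is of order $n$. Moving one observation changes this number by a bounded amount, so its variance is $O(n)$ by the Efron-Stein inequality. Each such observation is a connected component of $\hat H_{r_n}$, and the theorem follows.

Now assume $nr_n^d\ge1$ for large $n$. Write $r=r_n$, and set

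$$\theta=\min\left\{\theta_0,\ \Big(\frac{c_1\ln(1/r)}{nr^d}\Big)^{\frac1{2d-1}}\right\},\qquad m=n\,\theta^{2d-1}r^d,$$

with $c_1=c_1(d)$ chosen below. Then $m$ is bounded below, and $m\le c_1\ln(1/r)$.

Let us check (2) for large $n$. It is clear if $\gamma=1/2$ or $\theta=\theta_0$. Otherwise it amounts to

$$C\,n\,r^{(d-1+\gamma)/(2\gamma-1)}\le c_1\ln(1/r)$$

for a constant $C=C(d,\gamma)$. This holds if $\lambda$ is small, because $\ln(1/r)$ is then at least a fixed multiple of $\ln n$.

Choose a subsequence of large $n$ along which $\sum r_n^{1/2}\le1/100$. For each such $n$, place on the face $\{x_d=0\}$ a row of $\lfloor r_n^{-1/2}\rfloor$ tripods with parameters $(r_n,\theta)$, with depth $z=2r_n-x_d$. Their centers are $10r_n$ apart along the first axis. Consecutive rows are separated by ten times the larger of their two radii, and all rows fit in $\{|\xi_1|\le1/2\}$.

Thus $h$ is the supremum of $0$ and of functions $2r-\min(\|\xi-a\|/\theta,\|\xi-a\|^\gamma)$. The map $t\mapsto\min(t/\theta,t^\gamma)$ is concave, increasing and bounded by $t^\gamma$. So $h$ is $\gamma$-Hölder with constant 1, and $S$ has a $\gamma$-Hölder boundary with constants depending only on $d$.

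Fix $n$ in the subsequence. Each window and each cell of its row has volume of order $s(\theta s)^{d-1}$, that is, of order $m/n$, with constants depending only on $d$. The union of these windows has probability $p_n\to0$. The total variation distance between the binomial law $(n,p_n)$ and the Poisson law of mean $np_n$ is at most $p_n$ [BH84]. So in the windows we may replace the sample by a Poisson process, for which different windows are independent.

Let $K$ be the number of cells in a tripod. A given window satisfies the hypothesis of Lemma 4 with probability at least $(c_2m)^Ke^{-c_3m}$, where $c_2,c_3$ depend only on $d$. With $c_1=1/(4c_3)$, this is at least a constant times $r^{1/4}$. There are $\lfloor r^{-1/2}\rfloor$ windows, so with probability tending to 1 one of them satisfies it. □

### 4.3 Two complements

For the union of balls, the obstruction is already present in the plane. Theorem 3 therefore separates the two estimators.

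**Proposition 1.** *There are a topological disc $S\subset\mathbb R^2$ with $1/2$-Hölder boundary and radii $r_j\to0$ such that, for a uniform sample and each $j$, $\liminf_n\mathbb P(\hat S_{r_j}\text{ is not simply connected})>0$.*

*Proof.* For each $r=r_j<1/8$, place on a rectangle two spikes of height $2r$ and radius $g(z)=z^2$, with axes $2r$ apart, far from the other spikes. Let $s=n^{-1/3}$.

With probability bounded below, the part $\{z\le10s\}$ of these two spikes contains exactly two observations, one on each spike, with depths in $[s,2s]$ and at distance less than $2r$. Indeed, it suffices that both lie at least $s^2/2$ inward of their axis, at depths in $[s,s+s\sqrt r]$.

Let $y$ be the point midway between the axes at depth $4s$. An observation of depth $z$ on these spikes is at squared distance at least $(r-z^2)^2+z^2/4>r^2$ from $y$. So $y\notin\hat S_r$ for large $n$. With probability tending to 1 we also have $S\subset\hat S_r$. The segment joining the two observations, closed by a path in $S$, is then a loop of $\hat S_r$ around $y$. □

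In any dimension, the cavities of Theorem 4 can be removed by smoothing. Let $\phi$ be a smooth probability density, positive exactly on the open unit ball, and let $\phi_\rho=\rho^{-d}\phi(\cdot/\rho)$.

**Proposition 2.** *Let $S\subset\mathbb R^d$ have a continuous boundary. Assume that $r_n\to0$ and that $d_H(\mathcal X_n,S)\le r_n/8$ e.a.s. For every small enough fixed $\rho>0$, the sets $S$ and $E_n=\{\mathbf 1_{\hat H_{r_n}}*\phi_\rho\ge1/2\}$ are e.a.s. isotopic within distance $N(2\rho+\omega(2\rho))$.*

*Proof.* The boundary of $S$ is Lebesgue null. By Lemma 2, $\mathbf 1_{\hat H_{r_n}}*\phi_\rho$ therefore converges almost surely to $u=\mathbf 1_S*\phi_\rho$ in $\mathcal C^1$ norm. In particular $S^{-\rho}\subset E_n\subset S^\rho$ e.a.s. On $\mathcal B(x_j,R/2)$,

$$\partial_{w_j}u(y)=\int_{w_j^\perp}\phi_\rho\big(y-x_j-\xi-h_{x_j}(\xi)w_j\big)\,d\xi,$$

which is positive wherever $0<u(y)<1$. It is thus bounded below where $1/4\le u\le3/4$. So $E_n$ e.a.s. has the segment property, and Theorem 1 applies. □

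## 5 Supports of lower dimension

When $S$ is curved and has dimension $k<d$, the local hulls are in general thicker than $S$, and they have to be flattened.

### 5.1 Shape conditions and estimator

**Definition 3.** A compact set $S\subset\mathbb R^d$ is *$(k,L,\eta,R)$-regular* if for each $x\in S$

$$S\cap\mathcal B(x,R)=\{x+u+G_x(u):\ u\in D_x\}\cap\mathcal B(x,R).$$

Here $T_x$ is a $k$-dimensional subspace and $G_x:T_x\to T_x^\perp$ is $\eta$-Lipschitz. The set $D_x\subset T_x$ is either all of $T_x$ or the epigraph of an $L$-Lipschitz function in a unit direction $w_x\in T_x$. In the first case $w_x$ is any unit vector of $T_x$.

A compact $\mathcal C^1$ submanifold with Lipschitz boundary, for instance with corners, is regular for some $L$ and for every $\eta>0$, with $R$ depending on $\eta$. Its reach may be zero.

Let $Q$ be a maximal $r$-separated subset of $\mathcal X$. For $q\in Q$, let $A_q$ be a $k$-plane through $q$ that minimizes the largest distance to the points of $\mathcal X\cap\mathcal B(q,r)$. Let $P_q$ be the orthogonal projector on its direction. Fix a smooth $\chi:\mathbb R^d\to[0,1]$, equal to 1 on $\mathcal B(0,5)$ and to 0 outside $\mathcal B(0,6)$, with $\|\nabla\chi\|\le2$. Put

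$$\varphi_q(y)=y-\chi\Big(\frac{y-q}r\Big)P_q^\perp(y-q).$$

Let $\Phi$ be the composition of all the $\varphi_q$, in any order. Such compositions go back to Reifenberg [Rei60], and they are used for manifolds without boundary in [FIKLN20]. The estimator is $\Phi(\hat H_r)$. When $k=d$ it equals $\hat H_r$.

**Theorem 5.** *For all $k\ge1$ and $L\ge0$ there are $\delta,C>0$, independent of $d$, with the following property. If $S$ is $(k,L,\delta,R)$-regular, $r\le\delta R$ and $d_H(\mathcal X,S)\le\delta r$, then $S$ and $\Phi(\hat H_r)$ are isotopic within distance $Cr$.*

Suppose that the density with respect to $k$-dimensional volume is bounded below. A covering argument gives $d_H(\mathcal X_n,S)=O((\ln n/n)^{1/k})$ almost surely. So the radius $r_n=\Lambda(\ln n/n)^{1/k}$, with $\Lambda$ large, e.a.s. recovers the support, its boundary and its isotopy class within distance $O((\ln n/n)^{1/k})$.

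### 5.2 Proof of Theorem 5

Let $\theta=1/(2+2L)$, so that $D_x+t\mathcal B_{T_x}(w_x,\theta)\subset D_x$ for all $t\ge0$. Let $\kappa=\sqrt\delta$. The constants in $O(\cdot)$ depend only on $k$ and $L$, and $\delta$ is small in terms of them. We write $P_x$ for the projector on $T_x$.

The following lemma is proved in the appendix.

**Lemma 5.** *There is a smooth $k$-dimensional submanifold $M\subset S^{4r}$, without boundary, that contains $\Phi(S\cup\hat H_r)$. Moreover $\|\Phi(y)-y\|=O(\kappa r)$ on $S\cup\hat H_r$, and for each $x\in S$:*

*i) $M\cap\mathcal B(x,0.6R)$ is the graph of an $O(\kappa)$-Lipschitz map over a subset of $T_x$;*

*ii) if $y,y'\in(S\cup\hat H_r)\cap\mathcal B(x,0.7R)$ and $\|y-y'\|\le r$, then*

$$\Phi(y')-\Phi(y)=P_x(y'-y)+O\big(\kappa\|y'-y\|+\|P_x^\perp(y'-y)\|\big),$$

$$P_x(\Phi(y')-\Phi(y))=P_x(y'-y)+O(\kappa\|y'-y\|).$$

Put $A=\Phi(S)$ and $B=\Phi(\hat H_r)$. Then $d_H(A,B)\le2r$.

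The map $\Phi-\mathrm{id}$ is $O(\kappa)$-Lipschitz on $S$. For points at distance at most $r$ this follows from ii), and for the others from the bound $O(\kappa r)$. By Kirszbraun's theorem it extends to a $1/2$-Lipschitz map $G:\mathbb R^d\to\mathbb R^d$. The maps $\mathrm{id}+uG$, $u\in[0,1]$, form an isotopy from $S$ to $A$ within distance $O(\kappa r)$. It remains to pass from $A$ to $B$.

**Lemma 6.** *Let $F$ be $A$ or $B$, and let $x\in S$. If $z\in F\cap\mathcal B(x,R/4)$, $0\le t_0\le R/20$ and $v_0\in\mathcal B_{T_x}(w_x,\theta/8)$, then some $z^*\in F\cap\mathcal B(x,R/2)$ satisfies $P_x(z^*-z)=t_0v_0$.*

*Proof.* We drop the index $x$. Write $F=\Phi(E)$, where $E$ is $S$ or $\hat H_r$. Let $y\in E\cap\mathcal B(x,0.6R)$ and $v\in\mathcal B_T(w,\theta/4)$. For small $\tau>0$ there is $y'\in E$ with $P(y'-y)=\tau v$ and $\|y'-y\|\le2\tau$.

For $E=S$ this follows from Definition 3. For $E=\hat H_r$ it follows from Lemma 3, whose hypotheses hold because $\|P^\perp(p-q)\|$ and $d(p+sv,\mathcal X)$ are $O(\delta r)$ for the points $p,q$ and the vectors $v$ considered there. By Lemma 5 ii),

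$$P(\Phi(y')-\Phi(y))=\tau v+O(\kappa\tau).\tag{5}$$

Let $b=Pz+t_0v_0$. Consider the pairs $(z',t)\in(F\cap\mathcal B(x,R/2))\times[0,t_0]$ such that

$$\|b-Pz'-tw\|\le t\theta/8.$$

They form a compact set, which contains $(z,t_0)$. Take one with $t$ minimal. We have $\|P(z'-z)\|\le3t_0$, so $z'$ is interior to $\mathcal B(x,R/2)$ by Lemma 5 i).

Suppose that $t>0$, and let $e=(b-Pz'-tw)/t$. Applying (5) with $v=w+2e$ gives a point $z''\in F$ near $z'$ such that

$$\|b-Pz''-(t-\tau)w\|\le(t-2\tau)\theta/8+O(\kappa\tau)\le(t-\tau)\theta/8.$$

This contradicts minimality. So $t=0$, and we take $z^*=z'$. □

Let $(x_j)$ be a maximal $R/100$-separated family in $S$, and write $w_j=w_{x_j}$. By Definition 3, a ball of radius $R/10$ contains at most $N'=O(1)$ of the $x_j$. Let $(\chi_j)$ be a smooth partition of unity on $S^{R/100}$, with $\chi_j$ supported in $\mathcal B(x_j,R/20)$. Project $\sum\chi_jw_j$ orthogonally on the tangent spaces of $M$. Multiply the result by a cutoff with compact support in $M$, equal to 1 near $A\cup B$, and let $\psi$ be the flow of this field.

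By Lemma 5 i), for $0<t\le R/100$ and as long as the cutoff equals 1 along the orbit,

$$\psi_t(z)=z+\sum t_jw_j+O(\kappa t),\qquad t_j\ge0,\quad\sum t_j=t.$$

Choose $j_0$ with $t_{j_0}\ge t/N'$, and let $z_0\in F$ with $\|z_0-z\|\le2r$. Starting from $z_0$, apply Lemma 6 successively at the points $x_j$, $j\ne j_0$, with displacement $t_jw_j$. By Lemma 5 i), we reach a point $z_1\in F$ with

$$\psi_t(z)-z_1=t_{j_0}w_{j_0}+O(\kappa t+\|z_0-z\|).$$

If $\|z_0-z\|\le ct$ for a small constant $c=c(k,L)$, the error term is smaller than $t_{j_0}\theta/16$. Lemma 6 at $x_{j_0}$ and the injectivity of $P_{x_{j_0}}$ on $M\cap\mathcal B(x_{j_0},R/2)$ then show that $\psi_t(z)$ is interior to $F$ in $M$.

Take first $z_0=z\in F$ and $t$ small. Since $F$ is closed, we obtain $\psi_t(F)\subset\operatorname{int}F$ for all $t>0$. In particular the cutoff equals 1 along the orbits issued from $A\cup B$. Take next $z$ in one of the sets $A,B$, a nearest point $z_0$ in the other, and $t=\ell=2r/c$. We obtain $\psi_\ell(A)\subset B$ and $\psi_\ell(B)\subset A$. Lemma 1 completes the proof. □

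## 6 Conclusion and further work

Rolling balls are not needed for the local convex hull to recover the topology. Among boundaries that are locally graphs, continuity is enough in the plane. In higher dimension the critical Hölder exponent is $1/2$, and for $1/2<\gamma<1$ Theorems 2 and 4 give the exact order of the radius needed on the class.

Several questions remain open. We have not identified the constant in the threshold. The sequence $\rho_n$ of Theorem 3 is not explicit and depends on the distribution. Theorem 5 requires the dimension $k$, and it covers neither cusps nor sharp creases inside the support.

## A Appendix

### A.1 Proof of Lemma 1

Let $\Omega$ be the open set of points of $M$ whose orbit meets both $A$ and its complement. By the hypothesis on $\psi_\ell$, it is also the set of points whose orbit meets both $B$ and its complement. Every other orbit lies in both sets or in neither.

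For $z\in\Omega$, the set $\{t:\psi_t(z)\in A\}$ is a half-line $[\tau_A(z),\infty)$. The orbit is in $\operatorname{int}A$ after the time $\tau_A(z)$, and outside the closed set $A$ before it. So $\tau_A$ is continuous, and $\tau_A(\psi_tz)=\tau_A(z)-t$. Define $\tau_B$ in the same way. The function $D=\tau_B-\tau_A$ is constant on orbits, and $|D|\le\ell$. Put

$$\mu(z)=D(z)\max\Big(0,\,1-\frac{|\tau_A(z)|}{2\ell}\Big)$$

on $\Omega$, and $\mu=0$ elsewhere. This function vanishes outside the compact subset $\psi_{[-2\ell,2\ell]}(\partial A)$ of $\Omega$, where $\partial A$ is the frontier of $A$ in $M$. So it is continuous.

Let $h_u(z)=\psi_{u\mu(z)}(z)$. On each orbit of $\Omega$, in the coordinate $\tau_A$, this is an increasing homeomorphism, because $\mu$ is $1/2$-Lipschitz in that coordinate. For $u=1$ it sends the point where $\tau_A=0$ to the point where $\tau_B=0$. Hence $(h_u)$ is a compactly supported isotopy of $M$ with $h_1(A)=B$. It moves points by at most $\ell$.

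To extend it to $\mathbb R^d$, take a tubular neighborhood of a relatively compact open subset of $M$ containing the support of the field. Lift $\psi$ by parallel transport to a flow $\Psi$ on the normal bundle, which preserves norms. Set

$$h_u(z,\nu)=\Psi_{u\beta(\|\nu\|)\mu(z)}(z,\nu),$$

where $\beta$ is a continuous cutoff with values in $[0,1]$, equal to 1 at 0 and vanishing before the edge of the tube. This map is bijective on each level set of $\|\nu\|$, and it extends by the identity. □

### A.2 Proof of Lemma 5

Fix $x\in S$, and write $T,P,w$ for $T_x,P_x,w_x$. Let $a\in S\cap\mathcal B(x,0.8R)$. All points of $S\cup\hat H_r$ in $\mathcal B(a,100r)$ are within $O(\delta r)$ of $a+T$. In particular $\mathcal B(a,60r)$ contains $O(1)$ points $q\in Q$.

For such a point $q$, the plane $q+T$ competes with $A_q$. So $\mathcal X\cap\mathcal B(q,r)$ is within $O(\delta r)$ of $A_q$. For each $v\in\mathcal B_T(w,\theta)$, this set has a point within $O(\delta r)$ of $q+rv/2$. Thus $\|P_q^\perp v\|=O(\delta)$ on $\mathcal B_T(w,\theta)$. The two planes have the same dimension, so $\|P_q-P\|=O(\delta)$.

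It follows that the open set

$$U=\bigcup_{q\in Q}\{y:\ \|y-q\|<3r,\ d(y,A_q)<\kappa r\}$$

contains $S\cup\hat H_r$. It also follows that $U\cap\mathcal B(a,50r)$ lies in the convex set

$$\Sigma_a=\{y\in\mathcal B(a,50r):\ \|P^\perp(y-a)\|\le2\kappa r\}.$$

At a point $y$ within $O(\kappa r)$ of $\Sigma_a$, we have

$$\varphi_q(y)=y+O(\kappa r),\qquad D\varphi_q(y)=P+\Big(1-\chi\Big(\frac{y-q}r\Big)\Big)P^\perp+O(\kappa).$$

Only $O(1)$ of the maps act there. So every composition $F$ of consecutive factors of $\Phi$ satisfies, on $\Sigma_a$,

$$F(y)=y+O(\kappa r),\qquad DF(y)=P+\mu(y)P^\perp+O(\kappa),\qquad0\le\mu(y)\le1.\tag{6}$$

This gives the displacement bound, and ii) follows by integrating along a segment.

Let $M=\Phi(U)$, which is contained in $S^{4r}$ by (6). We claim that for $y,y'\in U\cap\mathcal B(x,0.7R)$,

$$\|P^\perp(\Phi(y)-\Phi(y'))\|\le O(\kappa)\,\|P(\Phi(y)-\Phi(y'))\|.\tag{7}$$

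Suppose that $\|y-y'\|\ge r/2$. Compare $y$ and $y'$ with points of $S$ at distance at most $4r$ from them. Definition 3 gives $\|P^\perp(y-y')\|=O(\kappa)\|y-y'\|$, and (7) follows from the displacement bound.

Suppose that $\|y-y'\|<r/2$. Choose $q\in Q$ with $\|y-q\|<3r$, and $a\in S$ nearest to $q$. The factors preceding $\varphi_q$ send $y$ and $y'$ into $\mathcal B(q,4r)$. So $\varphi_q$ projects their images to points $p,p'\in A_q\cap\mathcal B(q,4r)\subset\Sigma_a$. Applying (6) to the remaining factors along $[p,p']$, and using $\|P_q-P\|=O(\delta)$, we obtain

$$\Phi(y)-\Phi(y')=P(p-p')+O(\kappa\|p-p'\|),$$

which proves (7).

By (7), the image of $U\cap\operatorname{int}\mathcal B(x,0.7R)$ is an $O(\kappa)$-Lipschitz graph over a subset of $T$. By (6), $P\circ\Phi$ is a submersion on this set. So the base of the graph is open, and the graph is smooth, as one sees by composing $\Phi$ with local sections of $P\circ\Phi$. This graph lies in $M$ and contains $M\cap\mathcal B(x,0.6R)$. Hence $M$ is a smooth submanifold satisfying i). □
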